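# NEAR-MINIMAX INFERENCE FOR LINEAR TARGETS OF BOUNDED LOW-RANK TENSOR BANDITS WITHOUT INCOHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference in low-rank tensor bandits has been developed for one entry or one entry gap, under incoherence, good conditioning, and an accurate initializer. We study arbitrary linear targets of an order-$d$ tensor with $p$ levels per mode. We assume only bounded entries, bounded Tucker ranks, and sub-Gaussian noise, and we measure accuracy relative to the cut norm of the target. We propose Sequential Anchor Verification and Estimation (SAVE), a polynomial-time batched procedure with finite-sample guarantees. For fixed $d\ge3$ and fixed rank, SAVE estimates any $m\le p^d$ prespecified targets to accuracy $\epsilon$ from
$$\widetilde O\big(m^{(d+1)/(2d)}\,p^{(d-1)/2}/\epsilon^2\big)$$
pulls. Under Gaussian noise, this is optimal up to logarithms for honest confidence intervals, in the worst case over targets. For one target, the dimension factor $p^{(d-1)/2}$ is the square root of what is needed over the convex hull of the model. When the rank bound is at least two, the same lower bound holds for regret. For each individual family of targets, we also show that a two-point modulus determines the optimal interval length, up to logarithms and an additive term of relative order $\sqrt{p/n}$, where $n$ is the number of pulls.

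## 1 INTRODUCTION

An advertising platform that chooses a user segment, a product, and a channel faces a bandit problem whose mean rewards form a tensor. Tensor elimination (Zhou et al., 2024) exploits low Tucker rank in this problem, and its regret bound has leading term $p^{(d-1)/2}\sqrt T$. Rotated Inferential Tensor Elimination (RITE; Anonymous, 2027) adds a separate exploration branch and obtains asymptotic confidence intervals with length of order $T^{-1/4}$. Its target is one entry or the difference of two entries.

Those targets can also be estimated by pulling the actions involved and averaging. Low rank matters for targets that combine many actions with signed weights, and for large families of targets. Without structure, the cost of one target is governed by the $\ell_1$ norm of its weights. Ma et al. (2026) give the corresponding regret–inference trade-off, extending Simchi-Levi & Wang (2023). We ask how much low rank by itself reduces this cost.

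Offline inference is available for tensor entries (Cai et al., 2020) and general linear forms (Ma & Xia, 2024). These results assume incoherence, bounded condition numbers, and sufficient signal. Structured sampling makes tensor recovery cheaper, under incoherence or conditions on the sampled cross (Krishnamurthy & Singh, 2013; Zhang, 2019; Luo et al., 2026). Such assumptions exclude, for example, an effect confined to a few segments and products.

Removing them creates two difficulties. First, a component that changes the target may occupy a small, unknown box of actions, and the design must find it. Second, the model is nonconvex. In convex Gaussian models, a two-point modulus determines the optimal interval length (Donoho, 1994), but this can fail without convexity (Cai & Low, 2004). Projecting a least-squares confidence ball evaluates the modulus at radius about $\sqrt{p/n}$, whereas the lower bound evaluates it at $1/\sqrt n$.

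This paper resolves both difficulties. An interpolation inequality identifies a sampling distribution under which every relevant low-rank component is visible. A sequential test then certifies that the unexplained part of the tensor has norm $\widetilde O(1/\sqrt n)$ under that distribution, with no dimension factor. The separate exploration branch is taken from RITE. The procedure also draws on cross approximation (Goreinov & Tyrtyshnikov, 2001; Zhang, 2019), rank testing by growing a submatrix (Krauthgamer & Sasson, 2003), multiscale search (Levin, 1987), and determinant doubling (Abbasi-Yadkori et al., 2011).

We establish a two-scale estimation bound, target-specific bounds on interval length, and the worst-case rate for $m$ targets when $d\ge3$. For fixed order and rank and $T\ge p^{d-1}$, every prespecified linear target admits relative accuracy $\widetilde O(T^{-1/4})$ at added regret $O(p^{(d-1)/2}\sqrt T)$. This is the leading order in the bound for tensor elimination. For some targets, that much regret is necessary once the rank bound is at least two. The results concern rates, and the logarithmic factors are large.

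## 2 TENSOR BANDIT MODEL AND NOTATION

### 2.1 Notation and Tensor Algebra

Let $p,d\ge2$ and $\mathcal I=[p]^d$. We write $\circ$ for the outer product, $\times_j$ for mode-$j$ multiplication, and $\mathrm{Mat}_j$ for the mode-$j$ unfolding. The Tucker ranks are the ranks of these unfoldings. Put $\mathcal X[v_1,\dots,v_d]=\langle\mathcal X,v_1\circ\cdots\circ v_d\rangle$. For a distribution $q$ on $\mathcal I$, let $\|\mathcal X\|_q^2=\sum_iq(i)\mathcal X_i^2$. The uniform distribution is $q_{\rm unif}$.

The model is
$$\Theta_r=\{\mathcal T:\ \|\mathcal T\|_\infty\le1,\ \mathrm{rank}\,\mathrm{Mat}_j(\mathcal T)\le r\text{ for all }j\}.$$
The scale of a target is its cut norm
$$\|H\|_\square=\max\{|H[x_1,\dots,x_d]|:x_j\in[-1,1]^p\}.$$
By Lemma S.1, the largest value of $\langle H,\mathcal T\rangle$ on $\Theta_r$ lies between $\|H\|_\square$ and $r^d\|H\|_\square$. Accuracy relative to the cut norm is therefore accuracy relative to the range of the target.

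Constants $c_d,C_d>0$ depend only on $d$. The notation $\widetilde O$ hides logarithms and factors depending on $d$ and $r$.

### 2.2 Bandit Model and Inferential Targets

At round $t$, the learner pulls $I_t\in\mathcal I$ and observes $Y_t=\mathcal T^\star_{I_t}+\xi_t$. Its regret is
$$R_T(\mathcal T^\star)=\mathbb E\sum_{t\le T}\big(\max_i\mathcal T^\star_i-\mathcal T^\star_{I_t}\big).$$

**Assumption 1 (Model).** *The tensor $\mathcal T^\star$ belongs to $\Theta_r$ for a known $r$. Given $I_t$ and the past, including the learner's randomization, $\xi_t$ is mean-zero and $1$-sub-Gaussian.*

Lower bounds use *Gaussian noise*, meaning independent $N(0,1)$ errors. A target is $\theta^\star(H)=\langle H,\mathcal T^\star\rangle$. An interval $\mathrm{CI}(H)$ is *honest* if it contains $\theta^\star(H)$ with probability at least $1-\alpha$ for every $\mathcal T^\star\in\Theta_r$. Throughout, $0<\alpha\le1/4$. Our upper bounds give simultaneous coverage, while our lower bounds need coverage of only one target at a time.

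## 3 SEQUENTIAL ANCHOR VERIFICATION AND ESTIMATION

SAVE takes a budget $n$ and a reference distribution $q$. Set
$$S=\lceil dr\log_2(1+rn^2)\rceil+2,\qquad L=\lceil2\log(4n/\alpha)\rceil,\qquad \Lambda=84\,d\,2^dS^{2d+2}L.$$
Thus $\Lambda=\widetilde O(1)$. If $n<2pS^{d+2}L$, SAVE returns $\widehat{\mathcal T}=0$. Otherwise, let $N$ be the largest power of two not exceeding $n/(S^{d+2}L)$. Then $N>p$.

### 3.1 Anchors and Local Defects

The procedure keeps a list of anchor actions $z^1,\dots,z^s$, starting from an arbitrary $z^1$. For a candidate action $i$, put $z^0=i$ and define its *local view* by
$$\mathcal X^i_{a_1,\dots,a_d}=\mathcal T^\star_{(z_1^{a_1},\dots,z_d^{a_d})},\qquad a_j\in\{0,\dots,s\}.$$
Repeated coordinates are allowed. For $w\in\mathbb R^s$, write $\bar w=(0,w)$, and let $e_0=(1,0,\dots,0)$. The *defect* is
$$\mathsf D(\mathcal X)=\max_{j\in[d]}\ \min_{\|w\|_2\le1}\|(e_0-\bar w)^\top\mathrm{Mat}_j(\mathcal X)\|_2,\qquad D(i)=\mathsf D(\mathcal X^i).\tag{1}$$
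It measures how far the candidate's slices are from bounded combinations of the anchor slices. Since $\|e_0-\bar w\|_2\le\sqrt2$,
$$|\mathsf D(\mathcal X)-\mathsf D(\mathcal X')|\le\sqrt2\,\|\mathcal X-\mathcal X'\|_F.\tag{2}$$
The defect can therefore be estimated however ill-conditioned the tensor is.

### 3.2 Multiscale Verification and Reconstruction

Let $\bar q=(q+q_{\rm unif})/2$ and $\varepsilon_\nu=(2S^dL/\nu)^{1/2}$. Batch $s$ proceeds as follows.

1. For each $\nu\in\{1,2,4,\dots,N\}$, draw $LN/\nu$ independent candidates from $\bar q$.
2. For each candidate at level $\nu$, pull every position of its local view $\nu$ times in a row. Let $\widehat{\mathcal X}$ be the tensor of sample means. Flag the candidate if $\mathsf D(\widehat{\mathcal X})>2\varepsilon_\nu$.
3. If no candidate is flagged, or if $s=S-1$, stop. Otherwise, append the first flagged candidate as $z^{s+1}$.

One further batch reconstructs the tensor. Let $\mathcal B\in\mathbb R^{s\times\cdots\times s}$ be the restriction of $\mathcal T^\star$ to the anchor coordinates, and put $B_j=\mathrm{Mat}_j(\mathcal B)$. For $a\in[p]$, let the row vector $F_j(a)$ list the entries with coordinate $a$ in mode $j$ and anchor coordinates in all other modes.

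Estimate every position of $\mathcal B$ and of all $F_j(a)$ by the mean of $\lfloor N/p\rfloor$ consecutive pulls. Return
$$\widehat{\mathcal T}_i=\widehat{\mathcal B}[\widehat w_1(i_1),\dots,\widehat w_d(i_d)],\qquad \widehat w_j(a)\in\arg\min_{\|w\|_2\le1}\|\widehat F_j(a)-w^\top\widehat B_j\|_2.\tag{3}$$
The only optimization problems are least-squares problems over a Euclidean ball. For fixed $d$ and $r$, each has polylogarithmic size.

### 3.3 Target-Specific Reference Distribution

Given targets $H_1,\dots,H_m$ with $m\le p^d$, let $k=\lceil p/m^{1/d}\rceil$. For each target $H$ and mode $j$, let $J_j$ index the $k$ mode-$j$ slices of $H$ with the largest Frobenius norms. Write $H=H'+H''$, where $H'$ equals $H$ on $J_1\times\cdots\times J_d$ and vanishes elsewhere. Let $b_a$ be the Frobenius norm of the $a$th mode-1 slice of $H'$.

Define three distributions, with the convention $0/0=0$:
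$$q_H^{(1)}(i)\propto b_{i_1}\prod_{j\ge2}\mathbf 1\{i_j\in J_j\},\qquad q_H^{(2)}(i)\propto\frac{(H'_i)^2}{q_H^{(1)}(i)},\qquad q_H^{(3)}(i)\propto(H''_i)^2.$$
If a normalizer vanishes, use $q_{\rm unif}$ instead. The reference distribution is
$$q^\dagger=\frac14q_{\rm unif}+\frac1{4m}\sum_{l=1}^m\big(q_{H_l}^{(1)}+q_{H_l}^{(2)}+q_{H_l}^{(3)}\big).\tag{4}$$

## 4 THEORETICAL ANALYSIS

### 4.1 Low-Rank Estimation

**Theorem 1 (Two-Scale Estimation Error).** *Under Assumption 1, for every $q$, SAVE uses at most $n$ pulls in at most $S$ batches. With probability at least $1-\alpha$,*
$$\widehat{\mathcal T}-\mathcal T^\star=\Delta+\frac\Lambda d\sum_{j=1}^d\mathcal E_j,$$
*where $\mathcal E_j\in\Theta_r$, $\|\mathcal E_j\|_q\le n^{-1/2}$, and*
$$|\langle H,\Delta\rangle|\le\Lambda\|H\|_\square\sqrt{p/n}\qquad\text{for every }H.$$

The term $\Delta$ carries the cost of estimating order $p$ parameters, but it is small relative to the range of every target. The terms $\mathcal E_j$ may have large entries, but they have low rank and their $q$-norm contains no dimension factor.

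### 4.2 Honest Inference

Define the two-point modulus
$$\omega_{q,n}(H)=\sup\{|\langle H,\mathcal E\rangle|:\mathcal E\in\Theta_r,\ \|\mathcal E\|_q\le n^{-1/2}\}.$$

**Theorem 2 (Target-Specific Interval Length).**

*(a) Under Assumption 1, with probability at least $1-\alpha$, simultaneously for all $H$,*
$$|\langle H,\widehat{\mathcal T}\rangle-\theta^\star(H)|\le\Lambda\big\{\omega_{q,n}(H)+\|H\|_\square\sqrt{p/n}\big\}.\tag{5}$$

*(b) Under Gaussian noise, for every adaptive procedure with at most $n$ pulls, there is a distribution $q$ such that each of its honest intervals satisfies $\mathbb E_0|\mathrm{CI}(H)|\ge\omega_{q,n}(H)/8$. Here $\mathbb E_0$ denotes expectation at $\mathcal T^\star=0$.*

For any family $\mathcal H$, the minimax expected length is therefore $\inf_q\sup_{H\in\mathcal H}\omega_{q,n}(H)$, up to logarithms and the additive term in (5). Part (a) also covers targets chosen after the data are seen.

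The next theorem evaluates the worst case. Put
$$K_m=m^{(d+1)/(2d)}\,p^{(d-1)/2}.$$

**Theorem 3 (Minimax Rate for $m$ Linear Targets).** *Let $d\ge3$ and $1\le m\le p^d$.*

*(a) Under Assumption 1, for any prespecified $H_1,\dots,H_m$, SAVE with $q=q^\dagger$ satisfies, with probability at least $1-\alpha$,*
$$|\langle H_l,\widehat{\mathcal T}\rangle-\theta^\star(H_l)|\le5(5r)^{d/2}\Lambda\,\|H_l\|_\square\sqrt{K_m/n}\qquad\text{for all }l.\tag{6}$$

*(b) There are $m$ targets with cut norm one such that, under Gaussian noise, honest intervals from any adaptive procedure with at most $n$ pulls satisfy*
$$\max_l\mathbb E_0|\mathrm{CI}(H_l)|\ge c_d\min\{1,\sqrt{K_m/n}\}.$$

*(c) For $m=1$, if coverage is required over the convex hull of $\Theta_1$, the bound in (b) increases to $c_d\min\{1,\sqrt{p^{d-1}/n}\}$.*

The interval $[-r^d\|H\|_\square,r^d\|H\|_\square]$ is always valid, so (a) and (b) match for every $n$ up to $\widetilde O(1)$ factors. The cost $K_m$ runs from $p^{(d-1)/2}$ for one target to $p^d$ for $p^d$ targets. Part (c) shows that intervals valid over any convex relaxation of the model lose the square-root saving.

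Particular targets can be easier. If they involve at most $p_0$ levels of each mode, SAVE can be run on that subtensor with $p_0$ in place of $p$. An entry gap has $p_0\le2$.

Neither the design nor the estimator uses $\|H_l\|_\square$. The reported half-width does, and any known upper bound may be substituted. Computing the cut norm exactly is NP-hard in general (Alon & Naor, 2006).

### 4.3 Regret Analysis

Reserve the first $n\le T$ rounds for SAVE and run any decision rule on the remaining rounds. Let $\mathcal T_0$ equal $-1/2$ when $i_1\le\lfloor p/2\rfloor$ and $1/2$ otherwise. This tensor has rank one and perfectly incoherent factors.

**Theorem 4 (Regret Cost of Inference).** *Let $d\ge3$ and $1\le m\le p^d$.*

*(a) Under Assumption 1, the combined policy with $q=q^\dagger$ satisfies (6) with probability at least $1-\alpha$. Its regret is at most $2n$ plus the regret of the decision rule over $T-n$ rounds.*

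*(b) Let $r\ge2$ and let the noise be Gaussian. For the targets of Theorem 3(b), any policy with $R_T(\mathcal T_0)\le R$ and any honest intervals satisfy*
$$\max_l\mathbb E_{\mathcal T_0}|\mathrm{CI}(H_l)|\ge c_d\min\{1,\sqrt{K_m/R}\}.$$

For $m=1$ and $T\ge p^{d-1}$, the choice $n=\lfloor p^{(d-1)/2}\sqrt T\rfloor$ gives half-width $\widetilde O(\|H\|_\square T^{-1/4})$. Coverage holds even if the assumptions of the decision rule fail. Conversely, for large $T$, expected length $O(T^{-1/4})$ for the hard target forces regret $\Omega(p^{(d-1)/2}\sqrt T)$ at $\mathcal T_0$.

The theorem also determines the trade-off over all of $\Theta_r$. Under Gaussian noise and for $T\ge p^d$, MOSS has regret at most $41\sqrt{p^dT}$ (Lattimore & Szepesvári, 2020, Theorem 9.1). Take $r\ge2$, a regret budget $82\sqrt{p^dT}\le R\le T$, and $n=\lfloor R/4\rfloor$. The optimal relative length for worst-case targets is then $\sqrt{K_m/R}$, up to $\widetilde O(1)$ factors.

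## 5 APPLICATIONS TO ONLINE ADVERTISING

We give two consequences of Theorem 2 for exponentially large families. Both use $q=q_{\rm unif}$.

**One-to-one assignments.** A schedule that uses each level of each mode exactly once has average reward $\theta^\star(H)$, where
$$H=p^{-1}\sum_ae_a\circ e_{\pi_2(a)}\circ\cdots\circ e_{\pi_d(a)}$$
for permutations $\pi_j$. Here $\|H\|_\square=1$. By Cauchy–Schwarz, $|H[v_1,\dots,v_d]|\le1/p$ for unit vectors. An orthonormal Tucker expansion then gives $|\langle H,\mathcal E\rangle|\le r^{d/2}\|\mathcal E\|_F/p$ on $\Theta_r$.

For $d\ge3$, (5) therefore covers all $(p!)^{d-1}$ schedules with half-width $\widetilde O(\sqrt{p^{d-2}/n})$. For advertisements, publishers, and time slots, $\widetilde O(p/\epsilon^2)$ pulls suffice, although there are $p^3$ actions.

**Contrasts across segments.** Let $\mathcal H_{\rm seg}$ contain all targets $p^{-1}x\circ e_{i_2}\circ\cdots\circ e_{i_d}$ with $x\in\{\pm1\}^p$. They have $\|H\|_\square=1$ and $\|H\|_F=p^{-1/2}$, so (5) is at most $2\Lambda\sqrt{p^{d-1}/n}$. Sequential sampling is necessary for this rate.

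**Proposition 1 (Fixed Designs).** *Under Gaussian noise, suppose that $n$ actions are chosen without using the rewards. For every estimator $\widetilde{\mathcal T}$, there is $\mathcal T^\star\in\Theta_1$ such that, with probability at least $1/7$,*
$$\max_{H\in\mathcal H_{\rm seg}}|\langle H,\widetilde{\mathcal T}-\mathcal T^\star\rangle|\ge\tfrac18\min\{1,\sqrt{p^d/n}\}.$$

# SUPPLEMENTARY MATERIAL

Section S.1 records three standard tools. Sections S.2–S.4 prove the estimation, inference, and regret theorems. Section S.5 proves Proposition 1.

## S.1 TECHNICAL PRELIMINARIES

The first lemma is the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001).

**Lemma S.1 (Bounded Factors).** *Let $\mathcal E\ne0$ have Tucker ranks $r_j\le r$. For each $j$, there are a set $R_j$ of $r_j$ indices and a matrix $U_j\in[-1,1]^{p\times r_j}$ such that every mode-$j$ fiber $f$ satisfies $f=U_jf_{R_j}$. Moreover,*
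$$|\langle H,\mathcal E\rangle|\le r^d\|H\|_\square\|\mathcal E\|_\infty.$$

*Proof.* Let the columns of $V$ be a basis of the mode-$j$ fiber space. Choose $R_j$ to maximize $|\det V_{R_j}|$ and set $U_j=VV_{R_j}^{-1}$. Cramer's rule bounds its entries by one. Applying $f=U_jf_{R_j}$ in every mode writes $\mathcal E$ as a combination of at most $r^d$ outer products of columns of the $U_j$. The coefficients are entries of $\mathcal E$. □

The second is the mixed-norm inequality of Bohnenblust & Hille (1931). Let $H_{j,a}$ be the $a$th mode-$j$ slice of $H$, and put $\kappa=3^{(d-1)/2}$.

**Lemma S.2 (Slice Norms).** *For every $j$, $\sum_a\|H_{j,a}\|_F\le\kappa\|H\|_\square$.*

*Proof.* Let $Z_a$ be the contraction of $H_{j,a}$ with $d-1$ independent uniform sign vectors, the same for all $a$. Then $\mathbb EZ_a^2=\|H_{j,a}\|_F^2$. The fourth moment of a weighted sum of signs is at most three times its squared variance. Applying this mode by mode, with Minkowski's inequality, gives $\mathbb EZ_a^4\le3^{d-1}(\mathbb EZ_a^2)^2$. Hölder's inequality yields $\mathbb E|Z_a|\ge\|H_{j,a}\|_F/\kappa$. Finally, $\sum_a|Z_a|\le\|H\|_\square$ for every choice of signs. □

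The third is the two-point bound for intervals (Cai & Guo, 2017).

**Lemma S.3 (Two-Point Bound).** *Under Gaussian noise, let $n_i$ be the expected number of pulls of $i$ at $\mathcal T$, and suppose $\sum_in_i\mathcal E_i^2\le1/4$. If $\mathrm{CI}(H)$ has coverage at least $3/4$ at both $\mathcal T$ and $\mathcal T+\mathcal E$, then*
$$\mathbb E_{\mathcal T}|\mathrm{CI}(H)|\ge|\langle H,\mathcal E\rangle|/4.$$

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two trajectory laws is $\frac12\sum_in_i\mathcal E_i^2\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. At $\mathcal T$, the interval therefore contains both target values with probability at least $1/4$. □

## S.2 PROOF OF LOW-RANK ESTIMATION ERROR

If $n<2pS^{d+2}L$, then $\Lambda\sqrt{p/n}\ge S^d\ge r^d$. Theorem 1 follows from Lemma S.1 with $\Delta=-\mathcal T^\star$ and $\mathcal E_j=0$. Assume from now on that $n\ge2pS^{d+2}L$.

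The proof has five steps. Step 0 fixes the budget and a good event. Step 1 bounds the number of anchors. Step 2 bounds the final defects. Step 3 constructs the low-rank residuals. Step 4 controls the reconstruction.

### S.2.1 Step 0: Budget and Good Event

There are at most $S$ levels $\nu$, and a local view has at most $S^d$ positions. Each of the at most $S-1$ verification batches therefore uses at most $S^{d+1}LN$ pulls. The last batch has $s^d+dps^{d-1}\le2pS^d$ positions and uses at most $2S^dN$ pulls. The total is at most $S^{d+2}LN\le n$.

We work on the intersection of two events.

- **Accurate means.** Every sample mean of $\nu$ pulls, including those in the last batch, has error at most $\sqrt{L/\nu}$. The action and the number of pulls are fixed before each block starts, so each mean fails with conditional probability at most $2e^{-L/2}\le\alpha/(2n)$. There are at most $n$ means.
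- **No missed set.** In every verification batch and at every level $\nu$, if $\bar q\{D>3\varepsilon_\nu\}\ge\nu/N$, then some candidate at that level has $D>3\varepsilon_\nu$. Each failure has conditional probability at most $(1-\nu/N)^{LN/\nu}\le e^{-L}$. There are at most $S^2\le n$ pairs of a batch and a level.

The intersection has probability at least $1-\alpha$. On it, (2) gives
$$|\mathsf D(\widehat{\mathcal X})-D(i)|\le\varepsilon_\nu\tag{7}$$
for every candidate $i$ at level $\nu$.

### S.2.2 Step 1: The Number of Anchors

By (7), a flagged candidate has $D(i)>\varepsilon_\nu>\sqrt{S^d/n}$. In particular, nothing is flagged if $\mathcal T^\star=0$.

Otherwise, apply Lemma S.1 to $\mathcal T^\star$, and let $u_j(a)$ be row $a$ of $U_j$. Put
$$\gamma=(rn)^{-1/2},\qquad V_j=\gamma^2I+\sum_{a=1}^su_j(z_j^a)u_j(z_j^a)^\top.$$
Suppose that $u=u_j(i_j)$ satisfies $u^\top V_j^{-1}u\le1$. Set $w_a=u_j(z_j^a)^\top V_j^{-1}u$ and $v=\gamma V_j^{-1}u$. Then
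$$u=\sum_aw_au_j(z_j^a)+\gamma v,\qquad \|w\|_2^2+\|v\|_2^2=u^\top V_j^{-1}u\le1.$$
Each coordinate of $(e_0-\bar w)^\top\mathrm{Mat}_j(\mathcal X^i)$ equals $\gamma v^\top f_{R_j}$ for some fiber $f$ of $\mathcal T^\star$. Its magnitude is at most $\gamma\sqrt r=n^{-1/2}$. The mode-$j$ term in (1) is therefore at most $\sqrt{S^d/n}$.

Hence every flagged candidate has $u_j(i_j)^\top V_j^{-1}u_j(i_j)>1$ in some mode. Appending it at least doubles $\prod_j\det(V_j/\gamma^2)$. This product starts at a value of at least one. With at most $S\le n$ anchors, the arithmetic–geometric mean inequality bounds it by $(1+rn^2)^{dr}$.

At most $dr\log_2(1+rn^2)\le S-2$ batches can therefore contain a flag. The last verification batch contains none.

### S.2.3 Step 2: The Final Defects

From now on, $D$ refers to the final anchors. By (7), any level-$\nu$ candidate with $D>3\varepsilon_\nu$ would have been flagged. Thus
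$$\bar q\{D>3\varepsilon_\nu\}<\nu/N\qquad\text{at every level }\nu.$$
Taking $w=0$ in (1) shows that $D\le S^{d/2}\le3\varepsilon_1$. Splitting the range of $D$ at the points $3\varepsilon_\nu$ gives
$$\|D\|_{\bar q}^2\le9\varepsilon_N^2+\sum_{\nu=2,4,\dots,N}9\varepsilon_{\nu/2}^2\frac\nu N\le\frac{36S^{d+1}L}{N}.$$
Since $N>n/(2S^{d+2}L)$,
$$\max\{\|D\|_q,\|D\|_{q_{\rm unif}}\}\le\tau:=12S^{d+2}L/\sqrt n.\tag{8}$$

Let $w_j(a)$ minimize $\|F_j(a)-w^\top B_j\|_2$ over $\|w\|_2\le1$, and call the minimum $\delta_j(a)$. This objective uses a subset of the columns in (1), so $\delta_j(i_j)\le D(i)$ for every $i$. The set $\{i:i_j=a\}$ has uniform mass $1/p$. By (8),
$$\delta_j(a)\le\sqrt p\,\tau\qquad\text{for all }j,a.\tag{9}$$

### S.2.4 Step 3: Low-Rank Residuals

Let $W_j$ be the $p\times p$ matrix whose $a$th row is $\sum_{b=1}^sw_j(a)_b\,e_{z_j^b}^\top$. Define
$$\mathcal T^\circ=\mathcal T^\star\times_1W_1\cdots\times_dW_d,\qquad \mathcal R_j=\mathcal T^\star\times_1W_1\cdots\times_{j-1}W_{j-1}\times_j(W_j-I).$$
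Then $\mathcal T^\circ-\mathcal T^\star=\sum_j\mathcal R_j$. Mode multiplication cannot increase Tucker ranks, so every $\mathcal R_j$ has ranks at most $r$.

Fix $i$ and abbreviate $w_l=w_l(i_l)$. In terms of the local view,
$$(\mathcal R_j)_i=\mathcal X^i[\bar w_1,\dots,\bar w_{j-1},\bar w_j-e_0,e_0,\dots,e_0].$$
For each $l>j$, let $v_l$ attain the mode-$l$ minimum in (1). Replace $e_0$ by $\bar v_l$ in these slots, one at a time. The vector in slot $j$ has norm at most $\sqrt2$, and all others have norm at most one. Each replacement therefore changes the value by at most $\sqrt2D(i)$.

After the replacements, every slot other than $j$ is supported on the anchors. The remaining value has magnitude at most $\|w_j^\top B_j-F_j(i_j)\|_2=\delta_j(i_j)\le D(i)$. Consequently,
$$|(\mathcal R_j)_i|\le2d\,D(i).$$
It follows that $\|\mathcal R_j\|_\infty\le2dS^{d/2}$ and $\|\mathcal R_j\|_q\le2d\tau$. Since $\Lambda/d\ge24dS^{d+2}L$, the tensor $\mathcal E_j=d\,\mathcal R_j/\Lambda$ lies in $\Theta_r$ and has $\|\mathcal E_j\|_q\le n^{-1/2}$.

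### S.2.5 Step 4: Reconstruction Error

Put $\Delta=\widehat{\mathcal T}-\mathcal T^\circ$ and $\eta=\sqrt p\,\tau$. Since $\lfloor N/p\rfloor\ge N/(2p)$, the accuracy of the means gives
$$\max\{\|\widehat{\mathcal B}-\mathcal B\|_F,\ \|\widehat F_j(a)-F_j(a)\|_2\}\le(2pS^dL/N)^{1/2}\le\eta.$$
The objective in (3) thus differs from its noiseless version by at most $2\eta$ on the unit ball. Hence $\|F_j(a)-\widehat w_j(a)^\top B_j\|_2\le\delta_j(a)+4\eta$. By (9),
$$\|\{\widehat w_j(a)-w_j(a)\}^\top B_j\|_2\le6\eta.$$

Now $\mathcal T^\circ_i=\mathcal B[w_1(i_1),\dots,w_d(i_d)]$. In (3), replace $\widehat{\mathcal B}$ by $\mathcal B$ and then replace the coefficient vectors one at a time. This gives $\|\Delta\|_\infty\le\eta+6d\eta\le7d\eta$.

The Tucker ranks of $\Delta$ are at most $2S$. Lemma S.1 therefore yields
$$|\langle H,\Delta\rangle|\le(2S)^d\,7d\eta\,\|H\|_\square=\Lambda\|H\|_\square\sqrt{p/n}.$$
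This proves Theorem 1. □

## S.3 PROOF OF HONEST INFERENCE

### S.3.1 Proof of Theorem 2

Part (a) follows from Theorem 1 and the definition of $\omega_{q,n}$.

For part (b), let $n_i$ be the expected number of pulls of $i$ at $\mathcal T^\star=0$. Choose a distribution with $q(i)\ge n_i/n$ for all $i$. For every $\mathcal E$ in the definition of $\omega_{q,n}(H)$, Lemma S.3 applies to the tensors $0$ and $\mathcal E/2$. Taking the supremum over $\mathcal E$ proves the claim. □

### S.3.2 An Interpolation Inequality

**Lemma S.4 (Low-Rank Interpolation).** *Let $u=u_1\otimes\cdots\otimes u_d$ be a product distribution whose support contains that of $H$. If $\mathcal E$ has Tucker ranks at most $r$, then*
$$\langle H,\mathcal E\rangle^2\le(2r)^d\,\|H\|_\square\,\|\mathcal E\|_u\Big(\sum_{u(i)>0}\frac{H_i^2\mathcal E_i^2}{u(i)}\Big)^{1/2}.$$

*Proof.* Restrict to the support of $u$, which is a box, and assume $\mathcal E\ne0$ there. Choose an $L_2(u_j)$-orthonormal basis of the mode-$j$ fiber space. Let $\phi_j(a)\in\mathbb R^{r_j}$ collect the values of the basis vectors at $a$. Then
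$$\mathcal E_i=\mathcal G[\phi_1(i_1),\dots,\phi_d(i_d)],\qquad\|\mathcal G\|_F=\|\mathcal E\|_u.$$
Put $\rho_j(a)=\|\phi_j(a)\|_2$ and $\rho(i)=\prod_j\rho_j(i_j)$. Define
$$\Phi(\zeta)=\sum_{\rho(i)>0}H_i\,\mathcal E_i\,\rho(i)^\zeta,\qquad\zeta\in\mathbb C.$$
This function is entire and bounded on the strip $|\mathrm{Re}\,\zeta|\le1$. Since $\mathcal E_i=0$ whenever $\rho(i)=0$, we have $\Phi(0)=\langle H,\mathcal E\rangle$.

Orthonormality gives $\sum_iu(i)\rho(i)^2=\prod_jr_j\le r^d$. On the line $\mathrm{Re}\,\zeta=1$, Cauchy–Schwarz therefore gives
$$|\Phi(\zeta)|\le r^{d/2}\Big(\sum_iH_i^2\mathcal E_i^2/u(i)\Big)^{1/2}.$$

On the line $\mathrm{Re}\,\zeta=-1$, every coordinate of $\phi_j(a)\rho_j(a)^\zeta$ has modulus at most one. We set this vector to zero when $\rho_j(a)=0$. Thus $(\mathcal E_i\rho(i)^\zeta)_i$ is a combination of outer products of complex vectors with entries in the unit disc. The coefficients are the entries of $\mathcal G$, whose absolute sum is at most $r^{d/2}\|\mathcal E\|_u$. Separating real and imaginary parts in each mode gives
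$$|\Phi(\zeta)|\le2^dr^{d/2}\|H\|_\square\|\mathcal E\|_u.$$
By Hadamard's three-lines theorem, $|\Phi(0)|^2$ is at most the product of the two bounds. □

### S.3.3 Proof of Theorem 3(a)

Fix a nonzero target $H=H_l$ and scale it so that $\|H\|_\square=1$. This does not change $q^\dagger$. Restriction to a box cannot increase the cut norm, so $\|H'\|_\square\le1$ and $\|H''\|_\square\le2$. Let $\mathcal E\in\Theta_r$.

For $H'$, Lemma S.2 gives
$$\sum_i\frac{(H_i')^2}{q_H^{(1)}(i)}=k^{d-1}\Big(\sum_ab_a\Big)^2\le\kappa^2k^{d-1}.$$
Apply Lemma S.4 with $u=q_H^{(1)}$, and then use (4):
$$\langle H',\mathcal E\rangle^2\le(2r)^d\kappa k^{(d-1)/2}\|\mathcal E\|_{q_H^{(1)}}\|\mathcal E\|_{q_H^{(2)}}\le4(2r)^d\kappa\,mk^{(d-1)/2}\|\mathcal E\|_{q^\dagger}^2.$$

For $H''$, Lemma S.2 shows that every slice of $H$ outside $J_j$ has norm at most $\kappa/k$. Hence
$$\|H''\|_F^2\le\sum_j\sum_{a\notin J_j}\|H_{j,a}\|_F^2\le d\kappa^2/k.$$
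Apply Lemma S.4 with $u=q_{\rm unif}$:
$$\langle H'',\mathcal E\rangle^2\le2(2r)^dp^{d/2}\|H''\|_F\|\mathcal E\|_{q_{\rm unif}}\|\mathcal E\|_{q_H^{(3)}}\le8(2r)^d\kappa\sqrt{dmp^d/k}\;\|\mathcal E\|_{q^\dagger}^2.$$

Since $p/m^{1/d}\le k\le2p/m^{1/d}$,
$$mk^{(d-1)/2}\le2^{(d-1)/2}K_m,\qquad\sqrt{mp^d/k}\le K_m.$$
Using $d\le2^{d-1}$ and combining the two parts, we obtain
$$\langle H,\mathcal E\rangle^2\le24\cdot6^{(d-1)/2}(2r)^dK_m\|\mathcal E\|_{q^\dagger}^2\le10(5r)^dK_m\|\mathcal E\|_{q^\dagger}^2.$$
Thus $\omega_{q^\dagger,n}(H)^2\le10(5r)^dK_m/n$. For $d\ge3$, we also have $p\le K_m$. Substitution in (5) proves (6). □

### S.3.4 A Target Made of Rank-One Boxes

Sign tensors of side $k$ with cut norm of order $k^{(d+1)/2}$ are classical (Bohnenblust & Hille, 1931; Kahane, 1985). We need one that is also partitioned into rank-one boxes of that size.

**Lemma S.5 (Rank-One Partition).** *Let $d\ge3$ and let $k$ be a power of four. There is $G\in\{\pm1\}^{[k]^d}$ with $\|G\|_\square\le C_dk^{(d+1)/2}$, together with a partition of $[k]^d$ into $A=k^{(d-1)/2}$ boxes of size $k^{(d+1)/2}$, such that $G$ has rank one on each box.*

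*Proof.* Put $g=\lceil d/2\rceil$ and $h=k^{(d+1)/2-g}\in\{1,\sqrt k\}$. Then $2\le g\le d-1$. Split $[k]$ into intervals of length $h$, and use the boxes
$$Q=[k]^g\times I_Q\times\{i_{g+2}\}\times\cdots\times\{i_d\},$$
where $I_Q$ is one of the intervals. There are $A$ boxes, each of size $k^gh=k^{(d+1)/2}$. On $Q$, define
$$G_i=\sigma_Q(i_1)\cdots\sigma_Q(i_g)\,\chi_Q(i_{g+1}),$$
with sign vectors $\sigma_Q\in\{\pm1\}^k$ and $\chi_Q\in\{\pm1\}^{I_Q}$. We choose these vectors in two stages.

*Choice of $\sigma_Q$.* Draw the vectors independently and uniformly. For $x\in\{\pm1\}^k$, let $y_Q(x)=\langle x,\sigma_Q\rangle/k\in[-1,1]$. The variable $\sqrt k\,y_Q(x)$ is $1$-sub-Gaussian, so $\mathbb E\exp\{ky_Q(x)^2/4\}\le\sqrt2$.

Put $\psi(t)=t\log(eA/t)$ and $\psi(0)=0$. Consider the event that, for every $x$ and every set $J$ of boxes,
$$\sum_{Q\in J}y_Q(x)^2\le4+12\,\psi(|J|)/k.\tag{10}$$
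By Markov's inequality and a union bound, its failure probability is at most
$$\sum_{t=1}^A2^ke^{\psi(t)}2^{t/2}e^{-k-3\psi(t)}\le\sum_{t\ge1}(\sqrt2/e^2)^t<1.$$
Fix vectors for which (10) holds.

The function $\psi$ increases on $\{0,\dots,A\}$. Let $t_0$ be the largest index with $\psi(t_0)\le k$. Then (10) has two consequences for every $x$:

- The sum of $y_Q(x)^2$ over any $t_0$ boxes is at most $16$.
- For $t>t_0$, the $t$th largest value of $y_Q(x)^2$ is at most $16\log(eA/t)/k$.

Fix sign vectors $x_1,\dots,x_d$, and put $\beta_Q=\prod_{j\le g}y_Q(x_j)$. For each $j\le g$, take the $t_0$ boxes with the largest $|y_Q(x_j)|$, and let $J$ be the union of these $g$ sets. Since $g\ge2$, we have $|\beta_Q|\le|y_Q(x_1)y_Q(x_2)|$. Cauchy–Schwarz on each of the $g$ sets gives
$$\sum_{Q\in J}|\beta_Q|\le16g.\tag{11}$$
Outside $J$, use $\beta_Q^2\le g^{-1}\sum_{j\le g}y_Q(x_j)^{2g}$ to obtain
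$$\sum_{Q\notin J}\beta_Q^2\le\Big(\frac{16}k\Big)^g\sum_{t=1}^A\log^g(eA/t)\le\Big(\frac{16}k\Big)^gA\int_0^1\log^g(e/v)\,dv\le C_dAk^{-g}.\tag{12}$$

*Choice of $\chi_Q$.* Draw these vectors independently and uniformly. Then
$$k^{-(d+1)/2}G[x_1,\dots,x_d]=\sum_Q\beta_QZ_Q,$$
where the $Z_Q$ are independent averages of $h$ uniform signs. The set $J$ and the coefficients $\beta_Q$ do not depend on them.

By (11), the boxes in $J$ contribute at most $16g$ in magnitude. Since $Ak^{-g}/h=1/k$, (12) and Hoeffding's inequality give
$$\Pr\Big\{\Big|\sum_{Q\notin J}\beta_QZ_Q\Big|>v\Big\}\le2\exp\{-v^2k/(2C_d)\}.$$
For a sufficiently large $v$ depending only on $d$, this is less than $2^{-dk}$. A union bound over all $2^{dk}$ choices of $x_1,\dots,x_d$ leaves positive probability. The cut norm is attained at sign vectors, so the lemma follows. □

### S.3.5 Proof of Theorem 3(b) and (c)

Let $p'=\lfloor p/2\rfloor\ge p/3$ and $\ell=\min\{\lfloor m^{1/d}\rfloor,p'\}$. Then $m^{1/d}/3\le\ell\le m^{1/d}$. In this subsection, let $k$ be the largest power of four with $\ell k\le p'$, so that $k\ge p/(12m^{1/d})$.

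Place $\ell^d\le m$ disjoint cubes of side $k$ in $[p']^d$. On each cube, take a copy of $G/\|G\|_\square$ from Lemma S.5 as a target, extended by zero. Repeat a target if needed to reach $m$ targets.

Together, the cubes contain
$$M=\ell^dk^{(d-1)/2}\ge c_dK_m$$
disjoint boxes. For each box $Q$, let $\mathcal E_Q$ equal the copy of $G$ on $Q$ and zero elsewhere. Then $\mathcal E_Q\in\Theta_1$, and the target $H$ of its cube satisfies
$$\langle H,\mathcal E_Q\rangle=k^{(d+1)/2}/\|G\|_\square\ge1/C_d.\tag{13}$$

At $\mathcal T^\star=0$, some box $Q$ receives at most $n/M$ pulls in expectation. Apply Lemma S.3 with the perturbation $\frac12\min\{1,\sqrt{M/n}\}\,\mathcal E_Q$. Together with (13), this proves part (b).

For part (c), there is one cube, and $M\ge c_dp^{(d-1)/2}$. The average $\bar{\mathcal E}=M^{-1}\sum_Q\mathcal E_Q$ lies in the convex hull of $\Theta_1$. It has $\|\bar{\mathcal E}\|_\infty=1/M$ and $\langle H,\bar{\mathcal E}\rangle\ge1/C_d$. Apply Lemma S.3 at $0$ with the perturbation $\min\{1,M/(2\sqrt n)\}\,\bar{\mathcal E}$. □

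## S.4 PROOF OF THE REGRET BOUND

Every reward gap is at most two, so the reserved rounds contribute at most $2n$ to the regret. SAVE uses only those rounds, so Theorem 3(a) applies unchanged. This proves Theorem 4(a).

For part (b), we use the boxes of Section S.3.5 and bound their pull counts by the regret, as in Ma et al. (2026). At $\mathcal T_0$, every action in these boxes has gap one. Their total expected number of pulls is therefore at most $R$, and some box $Q$ receives at most $R/M$.

The tensor
$$\mathcal T_0+\tfrac12\min\{1,\sqrt{M/R}\}\,\mathcal E_Q$$
has entries in $[-1,1]$ and Tucker ranks at most two, so it belongs to $\Theta_r$. Lemma S.3 and (13) complete the proof. □

## S.5 PROOF OF THE FIXED-DESIGN BOUND

The expected pull counts do not depend on $\mathcal T^\star$. Choose a mode-1 fiber whose expected counts $n_1,\dots,n_p$ sum to at most $n/p^{d-1}$. Put $\delta=\frac12\min\{1,\sqrt{p^d/n}\}$. Give this fiber independent uniform entries $\pm\delta$, and set all other entries to zero. Every resulting tensor lies in $\Theta_1$.

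Let $Z$ be the mean absolute error on this fiber after the estimates are clipped to $[-\delta,\delta]$. The maximum in Proposition 1 is at least $Z$, and $Z\le2\delta$.

Flipping the $a$th sign changes the data law by at most $\delta\sqrt{n_a}$ in total variation, by Pinsker's inequality. The prior-averaged absolute error of that entry is therefore at least $\delta(1-\delta\sqrt{n_a})$. By Jensen's inequality,
$$\mathbb EZ\ge\delta\big(1-\delta\sqrt{n/p^d}\big)\ge\delta/2.$$
Since $Z\le2\delta$, it follows that $\Pr\{Z\ge\delta/4\}\ge1/7$ under the prior. The same bound holds for at least one tensor in its support. □
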